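# Learning Channel Codes over Large Output Alphabets: A Coding Theorem and the $n/\log n$ Training Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies codes of blocklength $n$ that a randomized algorithm learns from $m$ input-output samples of an unknown discrete memoryless channel. The input alphabet has a fixed size $q$. The output alphabet is finite but may be far larger than $m$ and $n$. The benchmark is the best rate of a designer who knows the channel up to a relabeling of its outputs. For fixed error probability and confidence, this rate is shown to equal an explicit single-letter expression up to $\mathcal O(n^{-1/(q+2)}\log(m+n))$, uniformly over all channels and output alphabets. The converse is strong and allows feedback. We then determine when a learner that knows nothing about the channel can approach the benchmark on every channel. For confidence above one half, and for $m\to\infty$ at most polynomially in $n$, this is possible if and only if $m\gg n/\log n$. If $m\ll n/\log n$, the worst-case loss tends to the full $\log q$.

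## I. Introduction

Finite blocklength information theory [1] describes the best rate over a known channel. In data-driven communication the channel law is replaced by a training set, from which the codebook, the decoder and the rate must all be chosen. Generalization bounds for such systems have been developed for additive noise channels [2] and for discrete memoryless channels (DMCs) [3], [4].

Bernardo, Zhu and Evans [3] introduced *learning-based channel codes* and asked for their highest rate at blocklength $n$ with $m$ training samples. Their bounds compare the true channel with the empirical one, and the penalty terms are small only if $m\gg|\mathcal X||\mathcal Y|\log m$. Their normal approximation needs $m$ of order $n^2|\mathcal X||\mathcal Y|\log m$. They asked whether bounds computed from the data alone can use less training, and they observed that a superlinear training size rules out learning during transmission.

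Later guarantees for learned rates [4] and for capacity estimates [5] also depend on the size of the output alphabet. Universal decoding [6]–[10] matches a known-channel decoder when the alphabets, or the family of channels or metrics, are sufficiently small. These results do not identify the best rate when many outputs are seen only a few times. In that regime the lack of a channel model costs a constant fraction of capacity, and the empirical channel can be badly misleading.

In this paper, we answer both questions of [3] to first order in the rate, for a fixed input alphabet and with no restriction on the size of the finite output alphabet. The main contributions are as follows.

- **Achievability:** We define a single-letter quantity $C_{m,n}(W)$. Given the input distribution and the rate, a scheme that does not otherwise depend on the channel $W$ achieves it up to $\mathcal O(n^{-1/(q+2)}\log(m+n))$ (Theorem 1).
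- **Converse:** Up to the same remainder, no algorithm reliably exceeds $C_{m,n}(W)$ on all output relabelings of $W$, even with feedback (Theorem 2).
- **Data-dependent bounds:** With high probability, $C_{m,n}(W)$ can be estimated from the training set to within $\mathcal O(m^{-am/(m+n)})$, where $a>0$ depends only on $q$ (Theorem 3).
- **Training threshold:** Let the confidence exceed $1/2$, and let $m\to\infty$ at most polynomially in $n$. One algorithm approaches $C_{m,n}(W)$ on all channels exactly when $m\gg n/\log n$ (Theorem 4 and Corollary 2). The threshold is sublinear, so with feedback the training fits inside the block at a vanishing cost (Corollary 3).

Several ideas come from large-alphabet statistics. The relabeling benchmark is that of competitive distribution estimation [11], [12], and the discarding of labels is central to pattern compression [13]. The posterior in our formula has the empirical Bayes form of Robbins [14]; see [15] for its use in predicting labels of sparse features. The $m\log m$ horizon is known for predicting the number of unseen species [12], [16], [17]. We adapt the complex-analytic extrapolation method of [18], [19] and the moment-matching method of [20]. The decoder follows the universal decoding principle of [7], [9]. To our knowledge, the coding theorem and the training threshold for channel codes are new.

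Section II formulates the problem. Section III gives the non-asymptotic bounds, Section IV derives the threshold, and Section V concludes. The proofs of the theorems are in the appendices.

*Notation:* Logarithms are natural. For vectors indexed by $\mathcal X$, we write $|v|=\sum_x|v_x|$, $v^a=\prod_xv_x^{a_x}$ and $a!=\prod_xa_x!$. The entrywise product is $u\circ v$, the unit vectors are $e_x$, and $\mathbf 1$ is the all-ones vector. $\mathrm{Poi}(v)$ is the law of independent Poisson variables with means $v_x$, and $\mathrm{Poi}(a;v)$ is its mass function. The letter $c$ denotes a positive constant that depends only on $q$, unless stated otherwise, and may change from line to line. We write $f\gg g$ if $f/g\to\infty$.

## II. Problem Formulation

Let $W(y|x)$ be a DMC with $|\mathcal X|=q\ge2$ and a finite output alphabet $\mathcal Y$. As in [3], the training set $\mathcal D_m$ consists of $m\ge0$ independent pairs with law $W(y|x)/q$. A uniformly distributed message is then sent in $n\ge1$ further channel uses.

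**Definition 1.** A *learning algorithm* maps $\mathcal D_m$ and an independent random seed to a number of messages $M$, an encoder $[1:M]\to\mathcal X^n$, and a decoder acting on $\mathcal Y^n$. It uses *feedback* if the $i$-th input may also depend on the first $i-1$ outputs. The rate is $R=(\log M)/n$, and $\mathrm P_{\mathrm e}$ is the average error probability of the resulting code on the true channel.

Definition 1 extends the one in [3] by allowing a seed and a data-dependent $M$. For $\epsilon,\delta\in(0,1)$, the reliability constraint of [3] is
$$\mathbb P\{\mathrm P_{\mathrm e}\le\epsilon\}\ge1-\delta. \tag{1}$$

We must specify the channels on which (1) is required. If it is required only on $W$, the algorithm can have $W$ built in and ignore the data. If it is required on all channels at a fixed rate, the useless channel forces $M\le1/(1-\epsilon)$.

A designer with no channel model has no reason to prefer one naming of the outputs to another. For a permutation $\sigma$ of $\mathcal Y$, we therefore let $W^\sigma(y|x)=W(\sigma^{-1}y|x)$.

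**Definition 2.** $R^*(W)=R^*(W;m,n,\epsilon,\delta)$ is the largest rate of an algorithm with fixed $M$ and no feedback that satisfies (1) on every $W^\sigma$.

The algorithm in Definition 2 may be designed for $W$. It knows every column of the transition matrix and lacks only the assignment of columns to outputs. The next definition compares it with a learner that knows only the alphabets.

**Definition 3.** The *minimax loss* $g^*(m,n)$ is the infimum of all $g\ge0$ with the following property. For every finite $\mathcal Y$, some algorithm without feedback satisfies
$$\mathbb P\{\mathrm P_{\mathrm e}\le\epsilon\ \text{ and }\ R\ge R^*(W)-g\}\ge1-\delta$$
on every channel $W$ from $\mathcal X$ to $\mathcal Y$.

Two questions arise.

- *What is $R^*(W)$ when the output alphabet is unrestricted?*
- *How large must $m$ be, relative to $n$, for $g^*(m,n)$ to vanish?*

## III. Non-asymptotic Performance Bounds

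We first record two tools. The first turns a sum over the block into a single-letter expectation. The second is used to extrapolate from $m$ samples to $m+n$.

**Proposition 1** (Mecke formula [21, Ch. 4]). If $\Pi$ is a Poisson process with finite atomless intensity $\Lambda$ and $f\ge0$ is measurable, then
$$\mathbb E\sum_{z\in\Pi}f(z,\Pi\setminus\{z\})=\int\mathbb E f(z,\Pi)\,\Lambda(dz).$$

**Proposition 2** (Three-lines theorem [22, Ch. 12]). Let $f$ be continuous on $0<\operatorname{Re}z\le1$ and holomorphic in the interior. If $|f|\le2$ throughout and $|f|\le\varepsilon$ on $\operatorname{Re}z=1$, then $|f(z)|\le2\varepsilon^{\operatorname{Re}z}$.

For an input distribution $P$ and $t\in[0,1]$, put
$$\lambda_y=(W(y|x))_{x\in\mathcal X},\qquad p_y=\langle P,\lambda_y\rangle,\qquad \nu^t=\frac mq\mathbf 1+ntP.$$

**Definition 4** (Learning capacity). Let $(X,Y)\sim P\times W$, and let $T$ be independent and uniform on $[0,1]$. Given $(X,Y,T)=(x,y,t)$, draw independently
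$$A\sim\mathrm{Poi}(\nu^t\circ\lambda_y),\qquad N\sim\mathrm{Poi}\big(n(1-t)p_y\big).$$
Define
$$I_{m,n}(P,W)=I(X;A,N),\qquad C_{m,n}(W)=\max_PI_{m,n}(P,W). \tag{2}$$

To interpret (2), consider a receiver that has decoded a fraction $t$ of the block and now sees $Y$. The name of this symbol tells it nothing. It does know how often each input produced $Y$ in the training set and in the decoded part, which is the vector $A$. It also knows how often $Y$ recurs in the undecoded part, which is the number $N$.

By data processing, $C_{m,n}(W)$ is at most the Shannon capacity. Lemma 3 in Appendix A shows that the maximum in (2) exists, and that the gap to the Shannon capacity vanishes when $|\mathcal Y|\ll m+n$.

For $\beta\in(0,1/2]$, the remainder in our bounds is
$$\rho(\beta)=c_1\,n^{-1/(q+2)}\log\frac{m+n+1}{\beta}, \tag{3}$$
where $c_1\ge1$ is a sufficiently large constant that depends only on $q$.

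### A. Achievability Result

**Theorem 1.** For every $P$ and $M$ there is a learning algorithm with $M$ messages and no feedback such that $\mathbb E[\mathrm P_{\mathrm e}]\le\beta$ on every channel $W$ that satisfies
$$\frac{\log M}{n}\le I_{m,n}(P,W)-\rho(\beta).$$

*Proof.* See Appendix B. ∎

The decoder treats each candidate codeword as additional training data. It selects the candidate whose letters are best predicted from the counts described above. Thus it learns from the received block as well as from $\mathcal D_m$.

### B. Converse Result

**Theorem 2.** Fix $W$ and any learning algorithm, with or without feedback. Run the algorithm on $W^\sigma$, where $\sigma$ is a uniformly random permutation of $\mathcal Y$. Then
$$\mathbb P\{\text{the message is decoded correctly and }R\ge C_{m,n}(W)+\rho(\beta)\}\le\beta.$$

*Proof.* See Appendix C. ∎

The channel averaged over $\sigma$ has memory, and its likelihood is a matrix permanent. The proof avoids evaluating it by counting input sequences that have exactly the same likelihood. The two theorems answer the first question.

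**Corollary 1.** Let $\beta_0=\frac12\min\{\epsilon\delta,(1-\epsilon)(1-\delta)\}$. For all $m$, $n$, $\mathcal Y$ and $W$,
$$|R^*(W)-C_{m,n}(W)|\le2\rho(\beta_0).$$
The same holds if feedback is allowed in Definition 2.

*Proof.* The quantity $I_{m,n}(P,W^\sigma)$ does not depend on $\sigma$. Theorem 1 and Markov's inequality give the lower bound, since rounding $M$ costs at most $(\log2)/n$. An algorithm satisfying (1) on every $W^\sigma$ decodes correctly with probability at least $(1-\epsilon)(1-\delta)>\beta_0$. Theorem 2 then gives the upper bound. ∎

*Example (hidden partition).* Let $W_\mu$ be the channel whose output is $(X,i)$, where the index $i$ has law $\mu$ and is independent of $X$. This channel is noiseless, but after relabeling the receiver does not know which outputs belong to which input. If $A\ne0$, then $X$ is determined. Integrating over $T$ gives, for $j\ge1$,
$$b_j(x):=\mathbb P\{X=x,A=0,N=j-1\}=\frac1n\sum_ie^{-m\mu_i/q}\,\mathrm{Poi}(j;nP_x\mu_i).$$
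With $\Phi(b)=\sum_xb_x\log(|b|/b_x)$, we obtain
$$I_{m,n}(P,W_\mu)=H(P)-\sum_{j\ge1}\Phi(b_j). \tag{4}$$
For uniform $P$ and uniform $\mu$, this equals
$$\left(1-e^{-m/|\mathcal Y|}\,\frac{1-e^{-n/|\mathcal Y|}}{n/|\mathcal Y|}\right)\log q .$$
The rate is positive even without training. It exceeds the value $(1-e^{-m/|\mathcal Y|})\log q$ that corresponds to erasing all outputs absent from the training set. In contrast, the empirical channel has capacity $\log q$ as soon as every input has been sampled.

*Remark:* Learning can break the symmetry of a channel. In the example, take $\mu$ uniform, $m=0$, $s=n/|\mathcal Y|$ and $v=q^{-1}\sum_x(qP_x-1)^2$. A Taylor expansion shows that (4) exceeds its value at the uniform input by $\frac12se^{-s}(\log q-1)v+o(v)$. Hence the uniform input is not optimal when $q\ge3$.

### C. Data-Dependent Bounds

The value $C_{m,n}(W)$ depends on the unknown channel. The next result removes this dependence. Its estimate $\hat W$ is fitted to repetition statistics of the training set and is in general different from the empirical channel.

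**Theorem 3.** For $m\ge1$ there is a randomized map from $\mathcal D_m$ to a channel $\hat W$ with the following property. For every $W$, with probability at least $1-cm^{-1/9}$, all $n$ and $P$ satisfy
$$|I_{m,n}(P,\hat W)-I_{m,n}(P,W)|\le\zeta:=c\,m^{-am/(m+n)},\qquad a=\frac1{16q(q+3)}. \tag{5}$$

*Proof.* See Appendix D. ∎

On this event, $R^*(W)$ lies within $\zeta+2\rho(\beta_0)$ of $C_{m,n}(\hat W)$. Both the achievability bound and the converse bound are now functions of the data, and their gap does not involve $|\mathcal Y|$.

## IV. Asymptotic Results

We now show that the dependence on $m/n$ in (5) has the right form.

**Theorem 4.** Fix $q\ge2$, $\epsilon\in(0,1)$ and $\delta\in(0,1/2)$. There are constants $c_2$ and $m_0$, depending only on $(q,\epsilon,\delta)$, such that the following hold for $m\ge m_0$.

1. For all $n$,
$$g^*(m,n)\le c_2\,m^{-am/(m+n)}+c_2\,n^{-1/(q+2)}\log(m+n).$$
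2. For all $n\ge c_2m$,
$$g^*(m,n)\ge c_2^{-1}\,m^{-c_2m/n}.$$
3. If $m\to\infty$ and $n\gg m\log m$, then $g^*(m,n)\to\log q$.

*Proof.* See Appendix E. ∎

**Corollary 2.** Fix $q,\epsilon,\delta$ as in Theorem 4, and let $m,n\to\infty$ with $m$ bounded by a polynomial in $n$. Then
$$g^*(m,n)\to0\quad\text{if and only if}\quad m\gg n/\log n.$$
If $m\ll n/\log n$, then $g^*(m,n)\to\log q$.

*Proof.* The condition $m\gg n/\log n$ is equivalent to $m\log m\gg n$, and then both terms in part 1 vanish. Otherwise $(m\log m)/n$ is bounded along a subsequence, and part 2 bounds $g^*$ away from zero there. The last claim follows from part 3. ∎

Below the threshold, the obstacle is the choice of the rate. On the channels used in part 3, the uniform input is asymptotically optimal, and Theorem 1 supplies a decoder. However, the training set does not reveal whether the supportable rate is close to $0$ or close to $\log q$.

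Since the threshold is sublinear, training can take place during transmission.

**Corollary 3.** Fix $q,\epsilon,\delta$ as in Theorem 4. Let $n\to\infty$, with $m\ge0$ bounded by a polynomial in $n$. Spend the first $k=\lceil n/\sqrt{\log n}\,\rceil$ channel uses on uniform pilots, feed their outputs back to the sender, and add the pairs to the training set. Then one algorithm, which knows only the alphabets, produces a code for the remaining $n-k$ uses such that, with probability at least $1-\delta$,
$$\mathrm P_{\mathrm e}\le\epsilon\quad\text{and}\quad\frac{\log M}{n}\ge C_{m,n}(W)-o(1).$$
The $o(1)$ term is uniform in $W$ and $\mathcal Y$.

*Proof.* Apply Corollaries 1 and 2 with the parameters $(m+k,n-k)$. By Lemma 3, $C_{m+k,n-k}(W)=C_{m,n}(W)+o(1)$ uniformly. ∎

## V. Summary and Future Work

For a fixed input alphabet, we identified the best first-order rate of learning-based channel codes under output relabeling, uniformly over all finite output alphabets. It is the capacity expression (2), in which each output is replaced by its labeled and unlabeled occurrence counts. Feedback does not increase it to first order. Under the conditions of Corollary 2, it is attainable from the data alone exactly when $m\gg n/\log n$.

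These results do not replace a normal approximation for small alphabets, and we do not claim that the exponent in (3) is optimal. The best uniform remainder is open, as is the exact limit of $g^*$ when $n$ is proportional to $m\log m$. Our algorithms are not designed to be efficient. Practical codes, growing input alphabets and outputs with geometric structure are natural next steps.

## Appendix A: Auxiliary Lemmas

The function $\Phi$ is homogeneous, concave and coordinatewise nondecreasing on $\mathbb R_+^q$, and $\Phi(b)\le|b|\log q$. For a discrete variable $S$, we have $H(X|S)=\sum_s\Phi(b_s)$ with $b_s(x)=\mathbb P\{X=x,S=s\}$.

**Lemma 1.** Let $(b_s)$ and $(b_s')$ be countable families in $\mathbb R_+^q$, each of total mass at most $\theta$, with $\sum_s|b_s-b'_s|\le\kappa$. Then $|\sum_s\Phi(b_s)-\sum_s\Phi(b_s')|\le c\sqrt{\theta\kappa}$.

*Proof.* The entropy of a two-component mixture exceeds the average entropy by at most the binary entropy of the weight $u$, which is at most $2\sqrt{u(1-u)}$. Hence, for $b,d\in\mathbb R^q_+$,
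$$0\le\Phi(b+d)-\Phi(b)\le|d|\log q+2\sqrt{|b||d|}.$$
Compare both families with their entrywise minimum. The claim follows from the Cauchy–Schwarz inequality and $\min\{\theta,\kappa\}\le\sqrt{\theta\kappa}$. ∎

**The posterior.** Write $\nu=\nu^1$ and
$$F(a,j)=\sum_y\lambda_y^a\,p_y^j\,e^{-\langle\nu,\lambda_y\rangle}.$$
Given $T=t$, the probability of $\{X=x,A=a,N=j\}$ is $P_xF(a+e_x,j)$ times a factor that depends only on $(t,a,j)$. The conditional law of $X$ given $(T,A,N)$ is therefore
$$\pi(x|a,j)=\frac{P_xF(a+e_x,j)}{F(a,j+1)}, \tag{6}$$
which does not depend on $T$.

**An add-one predictor.** When $|\nu^t|>0$, define, with $0/0=0$,
$$w^t_y=\frac{\langle\nu^t,\lambda_y\rangle}{|\nu^t|},\qquad v^t_y=\frac{\nu^t\circ\lambda_y}{\langle\nu^t,\lambda_y\rangle},\qquad\gamma^t_x=\frac{P_x|\nu^t|}{\nu^t_x}.$$
Then
$$\sum_yw_y^t=1,\qquad P\circ\lambda_y=w^t_y\,\gamma^t\circ v^t_y,\qquad|\gamma^t|\le q. \tag{7}$$
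The last bound holds because $\gamma_x^t$ is a concave function of $P_x$ that equals $1$ at $P_x=1/q$. Let $Q_t(x|a)$ be the distribution on $\mathcal X$ proportional to $\gamma_x^t(a_x+1)$.

For an integer $K\ge1$, let $S_K=(A,N)$ if $|A|+N<K$, and let $S_K=Y$ otherwise. Put $J_K=I(X;S_K)$. The next lemma shows that revealing frequently seen outputs adds little information.

**Lemma 2.** If $A'$ is multinomial with $j$ trials and probabilities $v_y^t$, then
$$p_y\,\mathbb E\,\mathrm{KL}\big(P_{X|Y=y}\,\|\,Q_t(\cdot|A')\big)\le\frac{q\,w_y^t}{j+1}. \tag{8}$$
Moreover,
$$0\le J_K-I_{m,n}(P,W)\le q\,\frac{1+\log K}{K}. \tag{9}$$

*Proof.* Drop the indices $t,y$ and let $\hat v=(A'+\mathbf 1)/(j+1)$. By (7) and $\log u\le u-1$, the left side of (8) is at most
$$w\sum_x\gamma_x\,\mathbb E\left[v_x\log\frac{v_x}{\hat v_x}+\hat v_x-v_x\right].$$
We have $\mathbb E[v_x/\hat v_x]=1-(1-v_x)^{j+1}\le1$, so the logarithmic term has nonpositive mean. Also $\mathbb E\hat v_x-v_x\le1/(j+1)$. This proves (8).

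Since $X$ is independent of $(T,A,N)$ given $Y$,
$$J_K-I_{m,n}=\mathbb E\left[1_{\{|A|+N\ge K\}}\,\mathrm{KL}\big(P_{X|Y}\,\|\,\pi(\cdot|A,N)\big)\right]\ge0.$$
By (6), replacing $\pi$ with $Q_T(\cdot|A)$ cannot decrease this expectation. Given $(Y,T,|A|,N)$, the vector $A$ is multinomial, so (8) applies.

Given $Y$, $T=t$ and $|A|+N=k\ge K$, the count $|A|$ is binomial with $k$ trials and success probability at least $t$. The conditional mean of $1/(|A|+1)$ is thus at most $\min\{1,1/(tK)\}$. Summing over $y$ and integrating over $t$ gives (9). ∎

**Lemma 3.** If $|m-m'|+|n-n'|\le\eta(m+n)$ and $|P-P'|\le\eta$, then
$$|I_{m,n}(P,W)-I_{m',n'}(P',W)|\le c\,\eta^{1/4}.$$
Also, $I(X;Y)-I_{m,n}(P,W)\to0$ uniformly as $|\mathcal Y|/(m+n)\to0$.

*Proof.* We use the bound $r\,\mathbb P\{\mathrm{Poi}(r)<K\}\le K$, and we may assume $0<\eta\le1/2$.

Couple the two experiments so that both inputs equal $x$ with probability $\min\{P_x,P'_x\}$. When the inputs agree, use the same $Y$ and $T$. Write each pair of corresponding Poisson counts as a common count with the smaller mean, plus an independent excess.

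Let $\underline p_y=\sum_x\min\{P_x,P_x'\}\lambda_{yx}$. Given $Y=y$ and $T$, the common counts have total mean at least $(m+n)\underline p_y/(2q)$. The excess counts have total mean at most $2\eta(m+n)|\lambda_y|$. The two values of $S_K$ can differ only if the common total is below $K$ and some excess is nonzero. Hence the two pairs $(X,S_K)$ differ with probability at most
$$\eta+\sum_y\frac{2qK}{m+n}\cdot2\eta(m+n)|\lambda_y|=\eta+4q^2K\eta.$$
By Lemma 1, the two values of $J_K$ differ by at most $c\sqrt{K\eta}$. Take $K=\lceil\eta^{-1/2}\rceil$ and use (9).

For the second claim, $\langle\nu,\lambda_y\rangle\ge(m+n)p_y/q$ gives
$$I(X;Y)-J_K\le\mathbb P\{|A|+N<K\}\log q\le\frac{qK|\mathcal Y|\log q}{m+n}.$$
Let $K\to\infty$ slowly and use (9). ∎

**Contexts in a block.** For the rest of this appendix and in Appendices B and C, set
$$K=\lceil n^{1/(q+2)}\rceil,\qquad\ell=\log\frac{m+n+1}\beta,\qquad\beta'=\frac{\beta}{4(n+1)^{2q}}.$$
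We have $K^{q+1}\le cn/K$ and $K^4\le16n$.

Given a training set and a block $(x^n,y^n)$, let $A_y$ be the vector whose $x$-th entry counts the training pairs $(x,y)$. Let $N_y$ count the occurrences of $y$ in $y^n$. The *context* of position $i$ is
$$s_i=\Big(A_{y_i}+\sum_{l<i:\,y_l=y_i}e_{x_l},\ \ \#\{l>i:y_l=y_i\}\Big).$$

Call $y$ *light* if $|A_y|+N_y\le K$, and *heavy* otherwise. A heavy symbol is *frequent* if $N_y>K/2$, and *trained* otherwise. A trained symbol has $|A_y|>K/2$. Each position inherits the class of its output, and the classes do not depend on $x^n$. Light positions are those whose context $(a,j)$ has $|a|+j<K$, so there are at most $K^{q+1}$ light contexts.

Let $\hat\pi(x|s)$ be the empirical law of the inputs at light positions with context $s$. Define
$$\imath=\sum_{i\text{ light}}\log\frac{\pi(x_i|s_i)}{P_{x_i}}+\sum_{i\text{ heavy}}\log\frac{P_{X|Y}(x_i|y_i)}{P_{x_i}},$$
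$$\Gamma_1=\sum_{i\text{ trained}}\log\frac{P_{X|Y}(x_i|y_i)}{Q_0(x_i|A_{y_i})},\qquad\Gamma_2=\sum_{i\text{ light}}\log\frac{\hat\pi(x_i|s_i)}{\pi(x_i|s_i)}.$$
If $m=0$, there are no trained positions.

**Lemma 4.** Suppose $\ell\le K$, and let $(X_i,Y_i)_{i\le n}$ be i.i.d. with law $P\times W$, independent of $\mathcal D_m$. With probability at least $1-\beta'$, each of $|\imath-nI_{m,n}(P,W)|$, $\Gamma_1$ and $\Gamma_2$ is at most $cn\ell/K$.

*Proof.* **Poissonization.** Give the training set a $\mathrm{Poi}(m)$ size, and let the block consist of the marks of a rate-$n$ Poisson process on $[0,1]$. The data attached to different outputs $y$ are then independent. Conditioning on the sizes being $m$ and $n$ recovers the original model and multiplies probabilities by at most $8(m+n)$. In the Poisson model, Proposition 1 gives
$$\mathbb E\sum_if(X_i,Y_i,s_i)=n\,\mathbb Ef\big(X,Y,(A,N)\big). \tag{10}$$
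In particular, $\mathbb E\,\imath=nJ_K$.

**Truncation.** Let $B=c_0\ell$, where $c_0=c_0(q)\ge1$ is so large that
$$8(m+n)\big(3qn(m+1)+8\big)e^{-B}\le\beta'.$$
If $\xi$ is the conditional probability of the realized $X$ given any variable, then $\mathbb P\{\xi\le u\}\le qu$. By (10), outside an event of probability $3qn(m+1)e^{-B}$, all values $P_{X_i}$, $P_{X|Y}(X_i|Y_i)$ and $\pi(X_i|s_i)$ are at least $(m+1)e^{-B}$. If the training size is $m$, we then also have $Q_0(X_i|A_{Y_i})\ge P_{X_i}/(m+1)\ge e^{-B}$.

In $\imath$ and $\Gamma_1$, we may therefore replace the logarithm of each probability $u$ by $\max\{\log u,-B\}$. Integrating the tail bound on $\xi$ shows that this changes $\mathbb E\,\imath$, and increases $\mathbb E\Gamma_1$, by at most $2qne^{-B}\le2q$.

**The sum $\imath$.** Write the truncated sum as $\sum_ih(X_i,Y_i)+\sum_yg_y$. Here $h$ is the truncated version of $\log P_{X|Y}-\log P$. The term $g_y$ is zero for heavy $y$, and for light $y$ it is the correction that replaces $P_{X|Y}$ by $\pi$.

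The first sum is compound Poisson with jumps bounded by $B$. The $g_y$ are independent, with $|g_y|\le B\min\{N_y,K\}$, so $\sum_y\mathbb Eg_y^2\le B^2Kn$. By Bernstein's inequality, outside an event of probability $4e^{-B}$, the deviation from the mean is at most
$$cB\big(\sqrt{nKB}+KB\big)\le cn\ell/K.$$
The last step uses $\ell\le K$ and $K^4\le16n$. Together with (9), this gives the first bound.

**The sum $\Gamma_1$.** Given $(|A_y|,N_y)$, the inputs at the positions of $y$ are i.i.d. with law $P_{X|Y=y}$ and independent of the multinomial vector $A_y$. By (8) with $t=0$, the symbol $y$ contributes at most $2qnw_y^0/K$ to the untruncated mean. The truncated contributions are independent and obey the same bounds as the $g_y$. Bernstein's inequality gives the second bound, outside an event of probability $2e^{-B}$.

**The sum $\Gamma_2$.** Fix a kernel $\theta(x|s)$ on the light contexts. Put $L_y=\prod_{i:Y_i=y}\theta(X_i|s_i)/\pi(X_i|s_i)$ if $y$ is light, and $L_y=1$ otherwise. By telescoping (6),
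$$\sum_y\mathbb P\{A_y=a,\ N_y=k,\ \text{the inputs at }y\text{ are }x_1,\dots,x_k\}
=\frac{(m/q)^{|a|}n^k}{a!\,k!}F(a,k)\prod_{l=1}^k\pi\Big(x_l\,\Big|\,a+\sum_{l'<l}e_{x_{l'}},\,k-l\Big).$$
Weighting by $L_y$ replaces $\pi$ by $\theta$ on strings of positive probability. Either product sums to one over all strings. Hence $\sum_y(\mathbb EL_y-1)\le0$, and by independence
$$\mathbb E\prod_yL_y\le\exp\Big(\sum_y(\mathbb EL_y-1)\Big)\le1.$$
For a block of length $n$, the kernel $\hat\pi$ has at most $(n+1)^{qK^{q+1}}$ possible values. Markov's inequality and a union bound over these kernels give $\Gamma_2\le qK^{q+1}\log(n+1)+B$ for such a block, outside an event of Poisson probability $e^{-B}$.

Adding the exceptional probabilities and conditioning on the sizes completes the proof. ∎

## Appendix B: Proof of Theorem 1

If $\ell>K$, then $\rho(\beta)>\log q$ for large $c_1$, and there is nothing to prove. Assume $\ell\le K$.

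**Codebook Generation:** Draw $M$ codewords independently from $P^n$. The encoder sends the codeword indexed by the message.

**Decoder Design:** Given $(\mathcal D_m,y^n)$, define a distribution $Q$ on $\mathcal X^n$ one letter at a time.

- At a trained position, use $Q_0(x|A_{y_i})\propto P_x(A_{y_i,x}+1)$.
- Give every other position a key, namely $s_i$ if it is light and $y_i$ if it is frequent. Suppose that $k$ earlier positions have the same key and that $k_x$ of them carry the input $x$. Use the probability $(k_x+1)/(k+q)$.

The key of position $i$ depends on $x^n$ only through $x^{i-1}$, so $Q$ is a probability distribution. It does not depend on $W$. The decoder selects the codeword that maximizes $Q(x^n)/P^n(x^n)$. Ties are counted as errors.

**Error Probability Analysis:** Consider a key with final counts $(k_x)$ and total $k$. Its factors multiply to
$$\binom{k+q-1}{q-1}^{-1}\frac{\prod_xk_x!}{k!}\ \ge\ (n+1)^{-q}\prod_x\theta_x^{k_x}$$
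for every distribution $\theta$. Take $\theta=\pi(\cdot|s)$ for a light key $s$, and $\theta=P_{X|Y=y}$ for a frequent key $y$. There are at most $K^{q+1}+2n/K$ keys, so the transmitted codeword satisfies
$$\log\frac{Q(X^n)}{P^n(X^n)}\ge\imath-\Gamma_1-\frac{cn\ell}K.$$
By Lemma 4, this score is at least $\Theta:=nI_{m,n}(P,W)-cn\ell/K$ with probability at least $1-\beta'$.

Given $(\mathcal D_m,Y^n)$, the ratio $Q/P^n$ of any other codeword has mean at most one. Markov's inequality and the union bound give
$$\mathbb E[\mathrm P_{\mathrm e}]\le\beta'+Me^{-\Theta},$$
which is at most $\beta$ when $c_1$ is large enough. ∎

## Appendix C: Proof of Theorem 2

Any code with $M$ messages decodes correctly with probability at most $q^n/M$, even with feedback, because $\sum_y\max_xW(y|x)\le q$. For large $c_1$ this settles the case $\ell>K$. Assume $\ell\le K$.

For a training set $d=(x'_j,y'_j)_{j\le m}$, define
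$$V(d,y^n|x^n)=\mathbb E_\sigma\Big[\prod_{j\le m}\frac{W^\sigma(y_j'|x_j')}q\prod_{i\le n}W^\sigma(y_i|x_i)\Big],\qquad V_P(d,y^n)=\sum_{x^n}P^n(x^n)V(d,y^n|x^n).$$

**Step 1: I.i.d. inputs.** Let $X^n\sim P^n$ be independent of $(\sigma,\mathcal D_m)$. We show that, with probability at least $1-2\beta'$,
$$\log\frac{V(\mathcal D_m,Y^n|X^n)}{V_P(\mathcal D_m,Y^n)}\le\Theta:=nC_{m,n}(W)+\frac{cn\ell}K. \tag{11}$$
The ratio in (11) is the posterior probability of $X^n$ given $(\mathcal D_m,Y^n)$, divided by $P^n(X^n)$.

Let $G$ be the restriction of $\sigma^{-1}$ to the heavy symbols. At the realized $X^n$, the ratio of the posterior given $(\mathcal D_m,Y^n)$ to the posterior given $(\mathcal D_m,Y^n,G)$ has mean at most one. It is therefore at most $1/\beta'$, except with probability $\beta'$.

Put $Z_y=A_y+\sum_{i:y_i=y}e_{x_i}$. As a function of $x^n$, the posterior given $(d,y^n,G)$ is proportional to
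$$P^n(x^n)\sum_{\sigma\text{ consistent with }G}\ \prod_y\lambda_{\sigma^{-1}y}^{Z_y}.$$
This expression factorizes. The inputs at heavy positions are independent with laws $P_{X|Y}(\cdot|G(y_i))$, and they are independent of the inputs at light positions. The probability of an assignment to the light positions depends only on its type and on the multiset $\{Z_y:y\text{ light}\}$.

Let $k(s,x)$ count the light positions with context $s$ and input $x$ in the realized block, and let $k(s)=\sum_xk(s,x)$. Let $\mathcal C$ be the set of assignments to the light positions that produce these same counts. The counts determine the type. The counts at contexts of the form $(a,0)$ determine the multiset of the $Z_y$ with $N_y\ge1$, and the other $Z_y$ do not depend on the assignment. All members of $\mathcal C$ thus have the same posterior probability, which is at most $1/|\mathcal C|$.

We now count $\mathcal C$. A light symbol with $N_y\ge1$ starts at the context $(A_y,N_y-1)$, and on input $x$ it moves from $(a,j)$ to $(a+e_x,j-1)$. Assign inputs to contexts in order of decreasing $j$. When a context $s$ is reached, the earlier choices determine which symbols pass through it. Their number is fixed by the starting contexts and the earlier counts, so it equals $k(s)$. Each passes through $s$ once, and they can receive inputs in any way that has the counts $k(s,\cdot)$. Hence
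$$|\mathcal C|=\prod_s\frac{k(s)!}{\prod_xk(s,x)!}\ \ge\ (n+1)^{-qK^{q+1}}\prod_{i\text{ light}}\frac1{\hat\pi(x_i|s_i)},$$
by the usual lower bound on the size of a type class [6].

The left side of (11) is therefore at most
$$\imath+\Gamma_2+qK^{q+1}\log(n+1)+\log(1/\beta'),$$
where $\imath$ and $\Gamma_2$ refer to $W^\sigma$. Lemma 4, applied conditionally on $\sigma$, proves (11).

**Step 2: Arbitrary inputs with feedback.** Let $\mathcal B$ be the set of triples $(d,x^n,y^n)$ for which $V(d,y^n|x^n)>e^\Theta V_P(d,y^n)$, where $P$ is the type of $x^n$. Membership in $\mathcal B$ depends only on $d$ and the multiset of pairs $(x_i,y_i)$. The type class of $P$ has $P^n$-probability at least $(n+1)^{-q}$. By Step 1, $\mathcal B$ has probability at most $2\beta'(n+1)^q$ for any fixed input sequence.

Given $\sigma$, generate in advance an i.i.d. sequence of outputs for each input letter $x$. Let the $k$-th use of $x$ return the $k$-th entry of its sequence. This realizes the channel for any encoder. If the transmitted word has type $P$, then the observed pairs consist of the first $nP_x$ entries of each sequence, whatever feedback strategy was used. A union bound over the types gives
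$$\mathbb P\{\mathcal B\}\le2\beta'(n+1)^{2q}=\beta/2.$$

**Step 3: Change of measure.** Fix the seed and let $M_0=e^{n(C_{m,n}(W)+\rho(\beta))}$. The joint probability of $d$, a given message and $y^n$ is $V(d,y^n|x^n)/M(d)$, where $x^n$ is the resulting input word. Each pair $(d,y^n)$ is decoded to at most one message. Hence
$$\mathbb P\{\text{correct},\ M\ge M_0,\ \mathcal B^c\}\le\frac{e^\Theta}{M_0}\sum_{\text{types }P}\ \sum_{d,y^n}V_P(d,y^n)\le\frac{(n+1)^qe^\Theta}{M_0}.$$
This is at most $\beta/2$ when $c_1$ is large enough. ∎

## Appendix D: Proof of Theorem 3

By enlarging $c$, we may assume that $m$ is large. Put
$$m_1=\frac m{2q},\qquad\varepsilon=m^{-1/4},\qquad r=1-m^{-1/(8(q+1))},\qquad\mathcal T=\{2^{-i}:i\ge0,\ 2^{-i}\ge m^{-2}\}.$$
For $\alpha\in\mathbb Z_+^q$ and $\xi\in\mathbb R_+^q$, define
$$f^W_x(\alpha;\xi)=\sum_y\lambda_{yx}\,\mathrm{Poi}(\alpha;\xi\circ\lambda_y).$$

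**Step 1: The estimator.** Use the first $m'\sim\mathrm{Poi}(m/2)$ training pairs. The event $m'>m$ has probability at most $2/m$, so in the analysis we may treat the training sequence as infinite. The resulting count vectors $A'_y\sim\mathrm{Poi}(m_1\lambda_y)$ are independent.

Let $\mathrm{Bin}(b;k,\tau)$ be the probability that thinning the count vector $k$ with retention probability $\tau$ leaves $b$. Define
$$\hat f_x(\alpha;\tau)=\frac{\alpha_x+1}{\tau m_1}\sum_y\mathrm{Bin}(\alpha+e_x;A'_y,\tau).$$
Its mean is $f_x^W(\alpha;\tau m_1\mathbf 1)$. Increasing one entry of $k$ by one changes $\mathrm{Bin}(b;k,\tau)$ by at most $\tau$. The Poisson Poincaré inequality [21, Ch. 18] states that $\operatorname{Var}g(Z)\le\sum_xv_x\mathbb E(g(Z+e_x)-g(Z))^2$ for $Z\sim\mathrm{Poi}(v)$. It gives
$$\operatorname{Var}\hat f_x(\alpha;\tau)\le(\alpha_x+1)^2q/m_1.$$

For a channel $W'$, let
$$d(W')=\sum_{\tau\in\mathcal T}\sum_{x,\alpha}r^{|\alpha|}\,\big|\hat f_x(\alpha;\tau)-f_x^{W'}(\alpha;\tau m_1\mathbf 1)\big|.$$
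Since $\sum_\alpha(\alpha_x+1)r^{|\alpha|}=(1-r)^{-(q+1)}=m^{1/8}$, we have $\mathbb E\,d(W)\le cm^{-3/8}\log m$. Thus $d(W)\le\varepsilon/2$ with probability at least $1-cm^{-1/9}$. We work on this event.

Let $\hat W$ be any channel with $d(\hat W)\le\varepsilon/2$. If there is none, or if $m'>m$, the estimator returns an arbitrary channel.

**Step 2: Extrapolation.** Fix $x$, write $\Delta f=f_x^W-f_x^{\hat W}$, and define the entire function
$$G(\xi)=\sum_y\lambda_{yx}e^{-\langle\xi,\lambda_y\rangle}-\sum_y\hat\lambda_{yx}e^{-\langle\xi,\hat\lambda_y\rangle},\qquad\xi\in\mathbb C^q,$$
where the $\hat\lambda_y$ are the columns of $\hat W$. We have $|G|\le2$ when all coordinates have nonnegative real part. For $\xi\in\mathbb R_+^q$,
$$G(\xi\circ(\mathbf 1-u))=\sum_\alpha\Delta f(\alpha;\xi)\,u^\alpha. \tag{12}$$

For $\tau\in\mathcal T$, let $g(z)=G\big(\tau m_1((1-r)\mathbf 1+rz)\big)$. By (12) and Step 1, $|g(z)|\le\varepsilon$ if $|z_j-1|\le1$ for all $j$.

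For $\Lambda\ge1$ and $z_j\ne0$, the condition $|z_j-\Lambda|\le\Lambda$ is equivalent to $\operatorname{Re}(2/z_j)\ge1/\Lambda$. Suppose it holds for all $j$, and consider
$$\omega\longmapsto g\left(\Big(\frac2{2/z_j-1/\Lambda+\omega}\Big)_{j}\right),\qquad0<\operatorname{Re}\omega\le1.$$
This function is bounded by $2$, and by $\varepsilon$ on $\operatorname{Re}\omega=1$. Proposition 2 at $\omega=1/\Lambda$ gives $|g(z)|\le2\varepsilon^{1/\Lambda}$. Hence $|G(\xi)|\le2\varepsilon^{1/\Lambda}$ whenever every coordinate of $\xi$ lies in the closed disc with real diameter
$$\big[\tau m_1(1-r),\ \tau m_1(1-r)+2\Lambda r\tau m_1\big]. \tag{13}$$

Now fix $n$ and $P$, and set
$$\Lambda_0=\frac{2(m+n)}{m_1},\qquad\eta=\varepsilon^{1/\Lambda_0},\qquad K=\lceil\eta^{-1/(q+2)}\rceil,\qquad s_0=\frac1{m(m+n)}.$$
Then $\zeta=c\eta^{1/(q+3)}$, so we may assume $\eta\le1/e$. It follows that $8\le\Lambda_0\le\log m$ and $K\le2m^{1/(32(q+2))}$. For large $m$, we therefore have $r\ge1/2$ and $2K\Lambda_0(1-r)\le1$.

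For $s\in[s_0,1]$, take $\Lambda=\max\{1,s\Lambda_0\}$, and let $\tau$ be the smallest element of $\mathcal T$ that is at least $\min\{1,s\Lambda_0\}$. Then $\tau\le2s\Lambda_0$ and $\Lambda\tau\ge s\Lambda_0$.

If $|u_j|\le1-1/(2K)$, then $s\nu_j(1-u_j)$ lies in the disc with diameter $[s\nu_j/(2K),2s\nu_j]$. Since $2m_1\le\nu_j\le m+n$,
$$\frac{s\nu_j}{2K}\ge\frac{\tau m_1}{2K\Lambda_0}\ge\tau m_1(1-r),\qquad2s\nu_j\le s\Lambda_0m_1\le2\Lambda r\tau m_1.$$
This disc is thus contained in the disc (13). Cauchy's estimate applied to (12), together with $(1-1/(2K))^K\ge1/2$, yields
$$|\Delta f(\alpha;s\nu)|\le4\,\varepsilon^{1/\max\{1,s\Lambda_0\}},\qquad|\alpha|\le K,\quad s_0\le s\le1. \tag{14}$$

**Step 3: Small counts.** We compare $H(X|S_K)$ under $W$ and $\hat W$. Given $(X,Y)$, let $Z\sim\mathrm{Poi}(\nu\circ\lambda_Y)$. We can generate $(A,N)$ by drawing $T$, thinning each $Z_j$ with retention probability $\nu_j^T/\nu_j$ to obtain $A_j$, and setting $N=|Z|-|A|$. This operation does not depend on the channel.

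Since $\mathbb P\{X=x,Z=\alpha\}=P_xf_x^W(\alpha;\nu)$, (14) with $s=1$ shows that the two laws of $(X,A,N)$, restricted to $|A|+N<K$, are within $4K^q\eta$ in $\ell_1$ distance. By Lemma 1, their contributions to $H(X|S_K)$ differ by at most $c\sqrt{K^q\eta}\le c/K$.

**Step 4: Large counts.** Use (7) with $t=1$, omit the superscript, and put $r_y=\langle\nu,\lambda_y\rangle$. The remaining part of $H(X|S_K)$ is
$$\sum_yw_y\,\Phi(\gamma\circ v_y)\,\mathbb P\{\mathrm{Poi}(r_y)\ge K\}. \tag{15}$$
If $\hat v$ is the empirical law of $K$ samples from $v$, then concavity of $\Phi$ and convexity of $u\log u$ give
$$0\le\Phi(\gamma\circ v)-\mathbb E\Phi(\gamma\circ\hat v)\le\sum_x\gamma_x\mathbb E\Big[\hat v_x\log\frac{\hat v_x}{v_x}\Big]\le\sum_x\gamma_x\frac{\operatorname{Var}\hat v_x}{v_x}\le\frac qK.$$
Also, $\mathbb P\{\mathrm{Poi}(r_y)\ge K\}=K\int_0^1\mathrm{Poi}(K;sr_y)\,ds/s$. Hence (15) is within $q/K$ of
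$$\sum_{|\alpha|=K}\Phi\Big(\gamma\circ\frac\alpha K\Big)\sum_x\frac{\nu_x}{|\nu|}\,K\int_0^1f^W_x(\alpha;s\nu)\,\frac{ds}s. \tag{16}$$
The same holds for $\hat W$. The coefficients $\Phi(\gamma\circ\alpha/K)$ are at most $q\log q$ and do not depend on the channel.

The range $s<s_0$ contributes at most $c/m$ to (16), because $\mathbb P\{\mathrm{Poi}(s_0r_y)\ge K\}\le s_0(m+n)$. By (14), the contributions of $s\ge s_0$ under the two channels differ by at most
$$cK^q\Big(\varepsilon\int_{s_0}^{1/\Lambda_0}\frac{ds}s+\int_0^1\eta^{1/s}\frac{ds}s\Big)\le cK^q(2\varepsilon\log m+\eta)\le cK^q\eta.$$
Here we used $m^{-1/32}\le\eta\le1/e$.

The two values of $J_K$ therefore differ by at most $c/K$. By (9), the two values of $I_{m,n}$ differ by at most $c(1+\log K)/K\le c\eta^{1/(q+3)}$, which is (5). ∎

## Appendix E: Proof of Theorem 4

In this appendix, constants may depend on $(q,\epsilon,\delta)$. Let $\bar\rho=c\,n^{-1/(q+2)}\log(m+n)$, with $c$ large enough to dominate every remainder from Theorems 1 and 2 and Corollary 1 that is used below.

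### Part 1

Let $\beta=\epsilon\delta/(2(n+1)^q)$. The algorithm computes $\hat W$ and chooses the $n$-type $\hat P$ that maximizes $I_{m,n}(P,\hat W)$. It then runs the scheme of Appendix B, with fresh randomness, for $\hat P$ and
$$M=\max\big\{1,\big\lfloor\exp\big(n(I_{m,n}(\hat P,\hat W)-\zeta-\rho(\beta))\big)\big\rfloor\big\}.$$

Let $E$ be the event (5), which has probability at least $1-\delta/2$ for $m\ge m_0$. Every distribution is within $q/n$ of an $n$-type. On $E$, Lemma 3 and Corollary 1 therefore give $R\ge R^*(W)-2\zeta-c\bar\rho$.

The same data select the code and train the decoder, so we take a union bound over types. Let $e(\mathcal D_m,P,M)$ be the error probability in Appendix B, averaged over the codebook. It is nondecreasing in $M$ and vanishes at $M=1$. On $E$ we have $M\le M_{\hat P}$, where $M_P=\max\{1,\lfloor e^{n(I_{m,n}(P,W)-\rho(\beta))}\rfloor\}$. Hence
$$\mathbb E[\mathrm P_{\mathrm e}1_E]\le\sum_{\text{types }P}\mathbb E\,e(\mathcal D_m,P,M_P)\le\epsilon\delta/2.$$
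Markov's inequality gives $\mathbb P\{E,\ \mathrm P_{\mathrm e}>\epsilon\}\le\delta/2$, which proves part 1.

### Preparation for Parts 2 and 3

Assume $n\ge m$. The $o(1)$ terms in this subsection refer to $m\to\infty$ and are uniform in all other choices.

**The channels.** Consider $W_\mu$ with indices $0,1,\dots,k$, and put
$$\psi(u)=\int_0^1e^{-(m+nt)u/q}\,dt,\qquad\Psi(\mu)=\sum_{i\ge1}\mu_i\psi(\mu_i).$$
We claim that
$$-\frac cn\le C_{m,n}(W_\mu)-(1-\Psi(\mu))\log q\le c\,(1-\mu_0)^{4/3}. \tag{17}$$
For uniform $P$, (4) equals $(1-\Psi(\mu)-\mu_0\psi(\mu_0))\log q$, and $\mu_0\psi(\mu_0)\le q/n$. This gives the lower bound.

For the upper bound, delete the term $i=0$ from each $b_j$, which can only increase (4). The remaining family has mass at most $1-\mu_0$. Let $d$ be the $\ell_1$ distance from $P$ to the uniform law. Two Poisson laws differ in $\ell_1$ by at most twice the difference of their means. The family is therefore within $2(1-\mu_0)d$ of its value at the uniform input. Lemma 1 and Pinsker's inequality give
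$$I_{m,n}(P,W_\mu)\le(1-\Psi(\mu))\log q+c(1-\mu_0)\sqrt d-d^2/2.$$
Maximizing over $d$ proves (17).

**The priors.** Let $L=\lceil2\log m\rceil$, $\theta\in(0,1]$ and $u_0>0$. Suppose that $\kappa_0$ and $\kappa_1$ are probability measures on $\mathcal I=[u_0,L/(30m)]$ with equal moments up to order $L$. Take $k=\lceil1/u_0\rceil$.

Under prior $b\in\{0,1\}$, let $U_1,\dots,U_k$ be i.i.d., with law $\theta\kappa_b(du)/(ku)$ on $\mathcal I$ and the remaining mass at zero. Put $U_0=1-\theta$ and $\mu_i=U_i/\sum_jU_j$. If the sum is zero, choose $\mu$ arbitrarily.

For a function $\chi$ with values in $[0,1]$, the sum $\sum_{i\ge1}U_i\chi(U_i)$ has mean $\theta\int\chi\,d\kappa_b$ and variance at most $L/m$. Suppose also that $\chi$ is 1-Lipschitz in $\log u$, as are $\psi$, $\min\{1,(m+n)u\}$ and the constant $1$. Chebyshev's inequality, applied to $\chi$ and to $1$, shows that with probability $1-o(1)$,
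$$\sum_{i\ge1}\mu_i\chi(\mu_i)=\theta\int\chi\,d\kappa_b+\mathcal O(m^{-1/3}). \tag{18}$$

**Indistinguishability.** Given $U$, draw independent counts with laws $\mathrm{Poi}(2mU_i)$. Let $D_j$ be the absolute difference between the $j$-th moments of $2mU_1$ under the two priors. Then $D_j=0$ for $j\le L$, and $kD_j\le2m(L/15)^{j-1}$ for $j>L$.

Expanding the Poisson mass function in a power series bounds the $\ell_1$ distance for one count by $\sum_j2^jD_j/j!$. For large $m$, the distance for the whole count vector is thus at most
$$2m\sum_{j>L}\Big(\frac{2eL}{15j}\Big)^j\le2m\sum_{j>L}e^{-j}\le\frac2m.$$
With probability $1-o(1)$ the total count is at least $m$. Ordering the counted indices at random then produces $m$ i.i.d. samples from $\mu$. Attach independent uniform inputs and apply a uniform relabeling $\sigma$. This shows that the laws of the training set of $W_\mu^\sigma$ under the two priors are $o(1)$ apart in total variation.

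**Reduction.** Suppose that, with probability $1-o(1)$, we have $C_{m,n}(W_\mu)\ge C_1$ under prior 1 and $C_{m,n}(W_\mu)\le C_0$ under prior 0. We claim that, for large $m$,
$$g^*(m,n)\ge C_1-C_0-2\bar\rho. \tag{19}$$
Under prior 1, an algorithm with loss $g$ chooses $R\ge C_1-g-\bar\rho$ with probability at least $1-\delta-o(1)$. By indistinguishability, it does the same under prior 0. Under prior 0 it also has $\mathrm P_{\mathrm e}\le\epsilon$ with probability at least $1-\delta$.

If $g<C_1-C_0-2\bar\rho$, then under prior 0 it decodes correctly at a rate above $C_{m,n}(W_\mu)+\bar\rho$ with probability at least $(1-\epsilon)(1-2\delta-o(1))$. This contradicts Theorem 2 with $\beta=(1-\epsilon)(1-2\delta)/2$, averaged over $\mu$.

### Part 2

Set
$$h=\min\Big\{\frac L{60m},\frac{qL^2}{8(m+n)}\Big\},\qquad u_0=\min\Big\{h,\frac1{m+n}\Big\}.$$
Let $\mathcal F_L(\varphi)=\sum_{|j|<L}(1-|j|/L)e^{\mathrm ij\varphi}\ge0$ be the Fejér kernel. Let $\kappa_b$ be the law of $u_0+h(1-\cos\varphi)/2$ when $\varphi\in[0,2\pi]$ has density
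$$\frac1{2\pi}\big(1+(-1)^b\cos2L\varphi\big)\mathcal F_L(\varphi).$$
All frequencies of $\mathcal F_L(\varphi)\cos2L\varphi$ exceed $L$ in absolute value. Hence $\kappa_0$ and $\kappa_1$ are probability measures on $\mathcal I$ with equal moments up to order $L$.

Let $S_z$ be the difference of two independent $\mathrm{Poi}(z/2)$ variables. Its characteristic function is $e^{-z(1-\cos\varphi)}$. With $z_t=(m+nt)h/(2q)$, Fourier inversion gives
$$\int\psi\,d(\kappa_0-\kappa_1)=2\int_0^1e^{-(m+nt)u_0/q}\sum_{|j|<L}\Big(1-\frac{|j|}L\Big)\mathbb P\{S_{z_t}=2L+j\}\,dt
\ \ge\ \frac1e\int_{1/2}^1\mathbb P\{|S_{z_t}-2L|\le L/2\}\,dt.$$

To bound the last probability, increase the mean of the first Poisson variable by $2L$. Since $z_t\le L^2/16$, Chebyshev's inequality shows that the event has probability at least $1/2$ under the new law, once $L\ge32$. The KL divergence of the new law from the old one is at most $8L^2/z_t$. By data processing, the old probability is at least $\frac14e^{-16L^2/z_t}$.

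For $t\ge1/2$, we have $L^2/z_t\le\max\{32,240qLm/n\}$. Therefore
$$\int\psi\,d(\kappa_0-\kappa_1)\ge\Delta:=c^{-1}m^{-cm/n}.$$
Take $\theta=(\Delta/c')^3$ with a sufficiently large constant $c'$. By (17)–(19),
$$g^*(m,n)\ge\theta\Delta\log q-c\theta^{4/3}-cm^{-1/3}-2\bar\rho\ \ge\ c^{-1}\Delta^4-c\,m^{-1/(q+3)}.$$
If $n/m$ exceeds a large enough constant, then $\Delta^4\ge c^{-1}m^{-1/(q+4)}$. The first term then dominates for $m\ge m_0$, which proves part 2.

### Part 3

Take $\theta=1$, $u_0=n^{-2}$ and $u_1=(nm\log m)^{-1/2}$. For large $m$ we have $u_1\in\mathcal I$. By the Markov brothers' inequality, every polynomial $p$ of degree at most $L$ satisfies
$$|p(u_1)-p(u_0)|\le\frac{2L^2u_1}{\operatorname{length}(\mathcal I)}\max_{\mathcal I}|p|\le c\sqrt{\frac{m\log m}n}\,\max_{\mathcal I}|p|.$$
By the Hahn–Banach and Riesz theorems, the functional $p\mapsto p(u_1)-p(u_0)$ is represented on these polynomials by a signed measure $\varsigma^+-\varsigma^-$ on $\mathcal I$ of total variation $o(1)$. Taking $p=1$ shows that $\varsigma^+$ and $\varsigma^-$ have equal mass.

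Let $\kappa_1$ be the normalized sum of $\varsigma^-$ and a unit mass at $u_1$. Let $\kappa_0$ be the normalized sum of $\varsigma^+$ and a unit mass at $u_0$. Their moments agree up to order $L$.

Under prior 1, we have $\int\psi\,d\kappa_1\le q/(nu_1)+o(1)\to0$. By (17) and (18), we may take $C_1=\log q-o(1)$.

Under prior 0, (18) shows that with probability $1-o(1)$, every input distribution satisfies
$$\mathbb P\{(A,N)\ne(0,0)\}\le\sum_i\mu_i\min\{1,(m+n)\mu_i\}=o(1).$$
Comparing $(A,N)$ with a constant observation in Lemma 1, we may take $C_0=o(1)$.

Now (19) gives $g^*(m,n)\ge\log q-o(1)$. The algorithm with $M=1$ and Corollary 1 give $g^*(m,n)\le\log q+o(1)$. ∎
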